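# Deterministic Production Planning with Few Distinct Capacities: Parameterized Hardness and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-item production planning over $n$ periods with concave costs is NP-hard for arbitrary capacities. It is solvable in about $n^{m+2}$ steps when the capacities take a fixed number $m$ of values. We show that the problem is W[SAT]-hard with parameter $m$, even with equal demands, zero storage costs, and production costs that consist of set-up costs alone. If a single period has a linear cost instead, then for any fixed $m\ge3$ an $O(n^{m-\epsilon})$ algorithm would decide the satisfiability of arbitrary Boolean formulas exponentially faster than exhaustive search. With pure set-up costs, or with unit set-up costs and linear costs, the same follows from an $O(n^{m-1-\epsilon})$ algorithm. The results for pure set-up costs carry over to minimizing the weighted number of tardy jobs on one machine.

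(LOT SIZING; CAPACITY LIMITS; PARAMETERIZED AND FINE-GRAINED COMPLEXITY)

## 1. Introduction

A single product must be manufactured so as to meet known demands in each of $n$ periods, without backlogging and at least total cost. Each period has its own capacity. Florian, Lenstra and Rinnooy Kan [11] proved this problem NP-hard, even for concave costs with equal demands and zero storage costs. Bitran and Yanasse [7] found further hard cases. When all capacities are equal, the concave problem is solvable in polynomial time [10].

We study the range between these extremes, in which the capacities take $m$ distinct values. For fixed $m$ and concave costs, dynamic programming runs in polynomial time [14], [16]. The exponent $2m+3$ of Koca, Yaman and Aktürk [14] was reduced to essentially $m+2$ by Ou [18] for piecewise linear costs and by Papadopoulos [19] for piecewise concave costs. We ask how much of this exponent is needed.

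The closest hardness result is due to Heeger and Hermelin [12]. It concerns the weighted number of tardy jobs on one machine, which is another form of production planning with pure set-up costs, zero storage costs and arbitrary demands. They proved W[1]-hardness when $m$ counts either the distinct capacities or the distinct set-up costs. They also excluded running time $n^{o(m/\log m)}$ under the Exponential Time Hypothesis. That bound gives no explicit exponent for any particular $m$, and refutations of its hypothesis were announced in October 2026 (see [15], [17]).

Our reductions start instead from Boolean formulas of unrestricted shape. The *formula hypothesis* says that, for formulas with $v$ variables and $s$ occurrences of literals, satisfiability cannot be decided in $2^{(1-\epsilon)v}s^{O(1)}$ time for any $\epsilon>0$. It follows from the corresponding hypothesis for conjunctive normal forms with clauses of unbounded length [8], which remains open [15], [17]. The Appendix reviews these notions.

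In §2 we give the main construction. It has equal demands, zero storage costs and $m$ capacities. One period has a linear cost, and the others have only set-up costs. We show that this case is W[SAT]-hard, and hence hard for every level of the W-hierarchy. Under the formula hypothesis, its exponent is at least $m$ for every $m\ge3$.

In §3 we remove the linear cost, which lowers the bound to $m-1$. We obtain the same bound when $m$ counts the distinct set-up costs, and we transfer both results to the scheduling problem.

In §4 we treat unit set-up costs and the three special cases listed in [11, Proposition 2].

The main contribution is thus to raise the known hardness from W[1] to W[SAT] and, under the formula hypothesis, to determine the best exponent up to a small additive constant. Table 1 collects the bounds.

**TABLE 1.** *Exponent of $n$ for fixed $m\ge3$*

| production costs | $m$ counts the distinct | lower bound | known upper bound |
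|---|---|---|---|
| set-up plus linear, or concave | capacities | $m$ (§§2, 4) | $m+2$ [19] |
| unit set-up plus linear | capacities | $m-1$ (§4) | $m+2$ [19] |
| set-up only | capacities | $m-1$ (§3) | $m+1$ [13] |
| set-up only | set-up costs | $m-1$ (§3) | $m+1$ [13] |

The lower bounds assume the formula hypothesis. They hold for equal demands and zero storage costs, and under these restrictions every row is W[SAT]-hard with parameter $m$. Logarithmic factors are ignored.

## 2. General Case

We follow the notation of [11]. Period $i$ has an integer demand $r_i$, an integer capacity $c_i$ and a production amount $x_i$. The cumulative values are $R_i$, $C_i$ and $X_i$, and the inventory is $I_i=X_i-R_i$. Storage costs will always be zero, and all demands will have a common value $r$. The problem is to minimize $\sum_i p_i(x_i)$ subject to

$$0\le x_i\le c_i,\quad I_i\ge0\quad(i=1,\dots,n),\qquad I_n=0 .$$

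Unless stated otherwise, $p_i(0)=0$ and $p_i(x)=b_i+\pi_ix$ for $x>0$, with set-up cost $b_i\ge0$ and unit cost $\pi_i\ge0$.

Some optimal plan is integral. This remains true whenever the costs, apart from set-ups, are linear between successive integers [11, §2]. We therefore consider only integral plans. Dropping the condition $I_n=0$ does not change the optimal value, since $X_i$ can be replaced by $\min\{X_i,R_n\}$.

The reduction passes through the following problem.

**WALK.** We are given an array with columns $h=1,\dots,t$ and rows $u=0,\dots,w-1$, and integers $Q\ge1$ and $A,W\ge0$. Each cell has an integer size $a_h(u)\ge0$ and costs $f_h(u,q)\in\{0,\dots,W+1\}$ for $q=0,\dots,Q-1$. A *walk* is a sequence of rows $u_0,\dots,u_{t+1}$ with $u_0=u_{t+1}=0$ and $|u_h-u_{h-1}|\le1$ for all $h$. Do there exist a walk and a value $q$ such that

$$\sum_{h=1}^t a_h(u_h)=A,\qquad \sum_{h=1}^t f_h(u_h,q)\le W\,?$$

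**PROPOSITION 1.** *Let $m\ge3$ and $N\ge2$ be integers. An instance of WALK in which $A$ and all sizes are less than $N^{m-1}$ can be transformed into a production planning instance and an integer $Z\ge0$ with the following properties.*

(a) *WALK has a solution if and only if some feasible plan costs at most $Z$.*

(b) *The demands are equal, the storage costs are zero, there are at most $m$ distinct capacities, and $\pi_i=0$ for $i\ne2$.*

(c) *The number of periods is $n=O(mt^2w^5(Q+N))$. All data are integers bounded by a polynomial in $n$, $N^m$ and $W$, and the transformation takes time $n$ times a polynomial in their bit length.*

The inventory will hold three pieces of information on separate scales. The coarsest is the current row, the next is $q$, and the finest is the size collected so far. Placing information in the digits of a few large numbers is also the basis of [12]. Here the same capacities serve all columns, which is why so few are needed.

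The costs are built from the slacks of valid inequalities. These inequalities are of the $(l,S)$ type of Barany, Van Roy and Wolsey [5], in some cases after rounding.

**PROOF.** *Demands and capacities.* Put

$$P=w+2,\quad \Omega=P(P+1),\quad g=4(t+1)N^{m-1},\quad G=\Omega g,\quad e=g-A-(t+1)(N+1).$$

Since $N+1\le N^{m-1}$, we have $0<e<g$. Write

$$a_h(u)=\sum_{j=1}^{m-1}a_{hj}(u)N^{j-1},\qquad e=\sum_{j=1}^{m-1}e_jN^{j-1},$$

with all digits in $\{0,\dots,N-1\}$, except that $0\le e_{m-1}<4(t+1)N$. Define

$$\lambda_h=3+P\big((m-1)(N-1)+1\big)\quad(1\le h\le t),\qquad \lambda_{t+1}=3+2\sum_je_j,$$

$$K=Q+\max_h\lambda_h,\qquad M=KG,\qquad r=M+g .$$

Each period has a *type* $j\in\{0,\dots,m-1\}$ and the capacity $\omega_jM+\mu_j$. The *weight* $\omega_j$ and the *excess* $\mu_j$ are

$$\omega_0=\Omega,\quad\omega_1=P,\quad\omega_j=P+1\ \ (j\ge2);\qquad \mu_0=0,\quad\mu_j=\omega_jN^{j-1}\ \ (j\ge1).$$

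Every weight divides $\Omega$, and every capacity exceeds $r$.

Period 2 is the *variable period*. It has type 0 and will receive a linear cost. Each other period is of one of three kinds. A *free* period costs nothing, a *blocked* period has set-up cost $Z+1$, and an *option* has a set-up cost specified below.

*The horizon.* A *step of size $\rho$* consists of $\Omega+\rho$ consecutive periods. The first is a free period of type 0. It is followed by at most $2P+3$ *listed* periods, and the remaining ones are blocked periods of type 0. There is room for this because $\Omega\ge2P+6$. From steps we form four components.

- A *switch* is one step of size $2\Omega$. It lists $P+2$ options of type 1 and $P+1$ options of type 2.
- A *round of type $j$* for a set $U$ of rows starts with $w$ steps of size 1, numbered $0,\dots,w-1$. Step $k$ lists one option, of type $j$ if $k\in U$ and of type 0 otherwise. The round ends with a step of size $\Omega-w$ that lists $\Omega/\omega_j-1$ options of type $j$. For $j=0$, the set $U$ is immaterial and the last step lists nothing.
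- A *supplement of type $j$* is one step of size $\Omega$. It lists $\Omega/\omega_j$ free periods of type $j$.
- A *window of length $E$* consists of $E$ steps of size 0, numbered $0,\dots,E-1$. Each lists one option of type 0.

A switch, a round and a supplement have $3\Omega$, $P\Omega$ and $2\Omega$ periods, respectively. The horizon consists of cycles $0,\dots,t+1$.

- Cycle 0 has a step of size 0 listing the variable period, followed by a window of length $E_0=(2\Omega-1)K-1$.
- Cycle $h$ $(1\le h\le t)$ starts with a switch. Next, for each $j=1,\dots,m-1$ and $l=1,\dots,N-1$, it has a round of type $j$ for the set $\{u:a_{hj}(u)\ge l\}$. It ends with one round of type 0 and a window of length $E_h=\Omega K-\lambda_h$.
- Cycle $t+1$ has a switch, then $e_j$ supplements of type $j$ for each $j\ge1$, and finally a window of length $E_{t+1}=K+1-\lambda_{t+1}$.

We call the window of cycle $h$ "window $h$". For $h\ge1$, cycle $h$ is preceded by $((h+1)\Omega-1)\Omega K$ periods, and its window starts $\Omega\lambda_h$ periods into the cycle. In total $n=(t+2)\Omega^2K+\Omega$, which is of the order stated in (c).

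*Inventories.* A *full plan* produces at capacity in every free period and nothing in the blocked ones. In each option it produces either nothing $(y=0)$ or at capacity $(y=1)$. In the variable period it produces an integer amount $x_2=\Omega M-\delta$ with $0\le\delta\le\Omega M$, and this period always counts as used. A full plan is *admissible* if no inventory is negative. Its final inventory may be positive.

Admissibility need only be checked at the ends of steps. Indeed, $(2P+4)r\le(2P+5)M<\Omega M$, so the free period of a step covers the demand up to the last listed period. From there the inventory decreases until the step ends.

Let $\mu$ denote the total excess of the periods used so far. The options of a switch have total excess at most $2\Omega(N+1)$. Those of a round of type $j\ge1$ have total excess at most $2\Omega N^{j-1}$, because $w\le\Omega/\omega_j$. All options together therefore have excess at most

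$$2\Omega(t+1)(N+1)+2\Omega t(N^{m-1}-1)<G .$$

The supplements contribute exactly $\Omega e$. Thus, in every full plan,

$$0\le\mu<G\ \text{ before the supplements},\qquad 0<\mu<2G\ \text{ after them}.\tag{1}$$

In cycle $h\ge1$, define the *level*

$$u=(\text{total weight of the periods used so far})-(\text{number of periods so far})-(h+1)\Omega .$$

Since $\Omega Kg=M$, the inventory after $\sigma$ periods of the cycle is

$$I=M(u+1)-g\sigma+\mu-\delta .\tag{2}$$

A step of size $\rho$ changes the level by the weight of its used listed periods minus $\rho$. Passing to the next cycle lowers the level by $\Omega$.

At the end of any step of a switch or a round we have $g\sigma\ge G>\mu$. By (2), an admissible plan therefore satisfies

$$u\ge0\quad\text{at the end of every step of a switch or a round.}\tag{3}$$

Finally, a window step whose option is unused lowers the inventory by $\Omega r-\Omega M=G$.

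*Costs.* A *scan* is either a window or the first $w$ steps of a round. Let $E$ be its number of steps, and let $y_0,\dots,y_{E-1}$ be the indicators of its options. Using the values of $u$, $I$ and $\mu$ at the start of the scan, define

$$H=\begin{cases}
u&\text{in a round},\\
I/G=\Omega K-1-\delta/G&\text{in window }0,\\
(I-\mu)/G=K(u+1)-\lambda_h-\delta/G&\text{in window }h,\ 1\le h\le t,\\
I/G=K(u+1)-\lambda_{t+1}+(\mu-\delta)/G&\text{in window }t+1 .
\end{cases}\tag{4}$$

The *slack* of the scan is

$$F=H+\sum_{k=0}^{E-1}(E-k)y_k-E=(H-k^*)+\sum_{k>k^*}(E-k)y_k,\tag{5}$$

where $k^*$ is the number of the first option used, and $k^*=E$ if none is used. Note that $GF$ is an integer.

Consider an admissible plan at the moment when $k^*$ steps of the scan have passed.

- In a round the level is then $H-k^*$, so $H\ge k^*$ by (3).
- In windows 0 and $t+1$ the inventory is then $G(H-k^*)$, so again $H\ge k^*$.
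- In the other windows the inventory is then $G(H-k^*)+\mu$, so $H>k^*-1$ by (1). If $G$ divides $\delta$, then $H$ is an integer and $H\ge k^*$.

Whenever $H\ge k^*$, equation (5) gives $F\ge0$. Equality then holds exactly when the scan is *tight*, meaning that $H\in\{0,\dots,E\}$ and that option $H$ is the only one used (none is used if $H=E$).

Let $F_0$ be the slack of window 0, and put

$$\Phi=(tG+1)\,GF_0+\sum_{\text{other scans}}GF .$$

If $F_0>0$, then $\Phi\ge1$, since only $t$ of the other slacks can be negative and each exceeds $-1$. If $F_0=0$, then $G$ divides $\delta$ and all slacks are nonnegative. Hence an admissible plan has $\Phi=0$ if all its scans are tight, and $\Phi\ge1$ otherwise.

Next we assign *charges* to some options. In window 0, each option with number less than $\Omega K-Q$ has charge $W+1$. In window $h$ $(1\le h\le t)$, option $K(u+1)-\lambda_h-q$ has charge $f_h(u,q)$, for $0\le u<w$ and $0\le q<Q$. These numbers are distinct and lie in $\{0,\dots,E_h-1\}$. All other charges are zero.

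By (4) and the first expression in (5), we can write

$$(W+1)\Phi+(\text{total charge of the options used})=\pi_2x_2+\sum_{\text{options }i}b_iy_i-Z_0\tag{6}$$

with nonnegative integer coefficients $\pi_2$ and $b_i$. The integer $Z_0$ is nonnegative too, because every $H$ is negative when $x_2$ and all $y_i$ vanish. We take these coefficients as the costs, with $b_2=0$, and set $Z=Z_0+W$.

This gives (b). The coefficients can be accumulated in one backward pass over the horizon, and (c) follows.

A feasible plan of cost at most $Z$ uses no blocked period, so it can be raised to an admissible full plan at no extra cost. Conversely, an admissible full plan can be cut back to $I_n=0$. In view of (6), it remains to prove the following claim.

> WALK has a solution if and only if there is an admissible full plan in which all scans are tight and the total charge is at most $W$.

*From a plan to a walk.* Take such a plan. In window 0 we have $H<E_0$. Tightness gives $\delta=qG$ for an integer $q\ge0$, and exactly one option is used there, namely number $\Omega K-1-q$. The charges force $q<Q$. Cycle 1 starts at level 0.

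Consider a round of type $j$ entered at level $u$. Tightness gives $0\le u\le w$. If $u=w$, no option of the scan is used, and the round ends at a level of at most

$$(\Omega-\omega_j)-(\Omega-w)<0,$$

contrary to (3). So every round is entered at a level $u\in\{0,\dots,w-1\}$, and option $u$ is the only option of its scan that is used.

For $j=0$, it follows at once that the round ends at level $u$. For $j\ge1$, the final level is congruent to $u$ modulo $\omega_j$, because the sizes of the steps add up to $\Omega$ and all option weights are multiples of $\omega_j$. Another round follows, so the final level also lies in $\{0,\dots,w-1\}$. As $\omega_j>w$, it equals $u$.

The options used in a round of type $j\ge1$ thus have total weight $\Omega$. If $u\notin U$, they consist of one option of type 0. If $u\in U$, they consist of $\Omega/\omega_j$ options of type $j$, with total excess $\Omega N^{j-1}$.

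It follows that all rounds of cycle $h$ are entered and left at one level $u_h$, and that together they add

$$\Omega\sum_ja_{hj}(u_h)N^{j-1}=\Omega a_h(u_h)$$

to $\mu$. Window $h$ then uses just the option $K(u_h+1)-\lambda_h-q$, whose charge is $f_h(u_h,q)$. That option has weight $\Omega$, so cycle $h+1$ starts at level $u_h$.

Let $u_{t+1}\ge0$ be the level after the last switch. The supplements do not change it. Tightness of window $t+1$ shows that $G$ divides $\mu$, and so $\mu=G$ by (1). Then $H=E_{t+1}+Ku_{t+1}-q$. Since $H\le E_{t+1}$ and $q<K$, we get $u_{t+1}=0$.

Put $u_0=0$, and consider the switch of cycle $h$. It changes the level by $\Delta=u_h-u_{h-1}$, where $|\Delta|\le P-3$. Its options have total weight $2\Omega+2P+1$, so the unused ones have weight $2P+1-\Delta$. This number lies strictly between $P+1$ and $3P$, so exactly two options are unused. Hence $|\Delta|\le1$, and the switch uses $P+1-\Delta$ options of type 1 and $P+\Delta$ options of type 2.

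Thus $u_0,\dots,u_{t+1}$ is a walk. The values $\Delta$ add up to zero, so the switches contribute $\Omega(t+1)(N+1)$ to $\mu$. At the start of the last window, therefore,

$$\mu=\Omega\Big((t+1)(N+1)+\sum_{h=1}^ta_h(u_h)+e\Big)=G+\Omega\Big(\sum_{h=1}^ta_h(u_h)-A\Big).\tag{7}$$

Since $\mu=G$, the walk has size $A$. Its cost for the value $q$ is the total charge, which is at most $W$.

*From a walk to a plan.* Given a solution of WALK, set $\delta=qG$ and choose the options as follows.

- In the switch of cycle $h$, use $P+1-\Delta$ options of type 1 and $P+\Delta$ of type 2, where $\Delta=u_h-u_{h-1}$.
- In each round of cycle $h$, use option $u_h$ of the scan. If its type is not 0, also use all options of the last step.
- In each window, use option $H$, or none if $H=E$.

By induction, cycle $h$ starts at level $u_{h-1}$, and its rounds and its window are entered at level $u_h$. In windows $0,\dots,t$, the value $H$ is an integer with $0\le H<E$. In the last window, (7) gives $\mu=G$ and hence $H=E_{t+1}-q\ge0$. So the choices are well defined, all scans are tight, and the total charge is the cost of the walk.

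We check admissibility. After the first step of cycle 0 the inventory is $G(\Omega K-1-q)\ge0$. At the end of any step of a switch, round or supplement, the level is nonnegative, so (2) gives $I\ge(K-\lambda_h-q)G\ge0$.

A window starts with $I\ge GH$, which covers the steps before option $H$. After that option the inventory decreases from step to step, so only the end of the window matters. Window $h\le t$ ends with $I=M(u_h+1)+\mu-qG\ge0$. The last window ends with $I=\Omega M-qG>0$ if $q>0$, and with $I=0$ if $q=0$. Q.E.D.

The KNAPSACK problem used in [11] is the case of WALK with two rows, $a_h(0)=0$, $Q=1$ and zero costs. With $N=2$ and $m$ of the order of the bit length of the data, Proposition 1 gives back the NP-hardness result of [11]. For bounded $m$ we use more rows.

**PROPOSITION 2.** *Let $\varphi$ be a Boolean formula with $s$ occurrences of literals. Let its variables be divided into $v_0$ special variables and $d$ groups of $\ell$ variables each, and put $D=2^\ell$. Then $\varphi$ can be transformed, in $2^{v_0}(v_0+sdD)^{O(1)}$ time, into an instance of WALK that has a solution if and only if $\varphi$ is satisfiable. In this instance*

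$$Q=2^{v_0},\qquad w=(s+1)(D+1),\qquad t=O((s+d)w),\qquad W=dsD^2,$$

*and $A$ and all sizes are less than $(9s^2D)^d$. The entries of the array can be listed in time polynomial in $v_0$, $s$, $d$ and $\ell$ per entry.*

Two known ideas enter the proof. Recursive gadgets that turn formulas into alignment and path problems appear in [1], [3]. Forcing repeated guesses of a number to agree, by means of their sum and the sum of their squares, goes back to Behrend [6]; see [2], [4] for its use in reductions.

**PROOF.** We may assume that $\varphi$ is a binary tree of conjunctions and disjunctions whose $s$ leaves are literals. Identify assignments to the special variables with the numbers $q<Q$, and assignments to a group with the numbers $0,\dots,D-1$.

For the moment, a size is a vector with one pair of coordinates for each group. A *neutral cell* has size zero and cost zero. A *wall* has size zero and cost $W+1$. We build an array for each subformula.

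- A literal of group $j$ gives one column with cells $\theta=0,\dots,D-1$. Cell $\theta$ is a wall if the literal is false under $\theta$. Otherwise it has cost $\theta^2$, and its size is $(1,\theta)$ in pair $j$ and zero elsewhere.
- A literal of a special variable gives one cell of size zero. Its cost is 0 if the literal is true under $q$, and $W+1$ otherwise.
- For a disjunction, append neutral columns to make the two arrays equally long. Stack them with a row of walls in between.
- For a conjunction, append rows of walls to give the two arrays the same number of rows. Place them side by side, with that number of neutral columns in between.

A *crossing* of an array takes one cell from each column and moves by at most one row at a time. Let $S$ be any set of cells that belong to leaves and are not walls. By induction on the formula, a crossing through neutral cells and cells of $S$ exists if and only if the formula is true when exactly the leaves that meet $S$ are declared true. The array for $\varphi$ has fewer than $s(D+1)\le w$ rows and $O(sw)$ columns.

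For each group $j$, form a *checking column* with cells $(k,\beta)$, where $0\le k\le s$ and $0\le\beta<D$. Such a cell has cost $sD^2-k\beta^2$. Its size is $(s-k,\ sD-k\beta)$ in pair $j$ and zero elsewhere.

Pad the array for $\varphi$ and the checking columns with walls to $w$ rows. Place them side by side, with $w$ neutral columns before, between and after them. The target size is $(s,sD)$ in every pair.

Each leaf lies within one column, so a walk visits at most $s$ cells of leaves. The two coordinates of any pair therefore add up to less than $3s$ and $3sD$ along any walk. Using these two numbers as radices, we encode the vectors as integers below $(9s^2D)^d$, and no carries occur. The array has a recursive layout of depth $O(s)$, so each entry is computed within the stated time.

Consider a walk that avoids walls, and let $(k_j,\beta_j)$ be its cell in checking column $j$. The walk has the target size if and only if, for every $j$, it visits exactly $k_j$ cells of leaves of group $j$ and their values $\theta$ add up to $k_j\beta_j$. In that case these cells and the checking cell together cost

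$$sD^2+\sum\theta^2-k_j\beta_j^2=sD^2+\sum(\theta-\beta_j)^2 .$$

The total cost is then at most $W$ if and only if each such $\theta$ equals its $\beta_j$ and each special literal visited is true under $q$. Hence a solution of WALK visits only leaves that are true under the assignment $(q,\beta_1,\dots,\beta_d)$. By the property of crossings, this assignment satisfies $\varphi$.

Conversely, a satisfying assignment gives a crossing of the array for $\varphi$ whose leaf cells agree with the assignment and belong to true literals. Let $k_j$ be the number of its leaf cells in group $j$. Continuing through the cells $(k_j,\beta_j)$ gives a solution of WALK. Q.E.D.

Call a problem with $n$ periods, or $n$ jobs, *$n^\kappa$-hard* if it has the following property: any $O(n^\alpha)$ algorithm for it, with $\alpha\ge1$, yields for every $\epsilon>0$ an algorithm for formula satisfiability with running time

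$$2^{(\alpha/\kappa+\epsilon)v}s^{O(1)} .$$

This is an unconditional statement about reductions. Under the formula hypothesis, an $n^\kappa$-hard problem with $\kappa>1$ has no $O(n^{\kappa-\epsilon})$ algorithm for any $\epsilon>0$. We can now state the main result.

**PROPOSITION 3.** *Consider the production planning problem with equal demands, zero storage costs, at most $m$ distinct capacities, and a nonzero unit cost in at most one period. This problem is*

(a) *W[SAT]-hard with parameter $m$;*

(b) *$n^m$-hard for every fixed $m\ge3$.*

*Both statements hold for integer data bounded by $n^{O(m)}$.*

**PROOF.** (a) Suppose we must decide whether a formula in the variables $z_0,\dots,z_{\nu-1}$ has a satisfying assignment with exactly $k$ true variables. We may assume $2\le k\le\nu$.

Introduce $k$ groups of $\ell=\lceil\log_2\nu\rceil$ new variables, which encode numbers $\beta_1,\dots,\beta_k$. The statement $[\beta_j=i]$ is a conjunction of $\ell$ literals. Replace each $z_i$ by $\bigvee_j[\beta_j=i]$, and conjoin

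$$\bigwedge_{j<k}\ \bigvee_{i<i'<\nu}\big([\beta_j=i]\wedge[\beta_{j+1}=i']\big).$$

The new formula has polynomial size $s$, and it is satisfiable exactly when the original answer is yes.

Apply Proposition 2 with $v_0=0$ and $d=k$, so that $D\le2\nu$. Then apply Proposition 1 with $m=k+1$ and $N=9s^2D$. The whole transformation takes polynomial time, and the new parameter is $k+1$.

(b) Fix $m$, $\alpha$ and $\epsilon$, and choose an integer $d\ge7\alpha/\epsilon$. Given a formula with $v\le s$ variables, declare $v_0=\lfloor v/m\rfloor$ of them special. Divide the others into $d$ groups of $\ell=\lceil(v-v_0)/d\rceil$ variables, adding dummies if necessary. Apply Propositions 2 and 1 with

$$N=\big\lceil(9s^2D)^{d/(m-1)}\big\rceil .$$

We have $D\le2^{v/d+1}$ and $D^d\le2^{v-v_0+d}$. Hence

$$Q\le2^{v/m},\qquad N=O(2^{v/m}s^d),\qquad w=O(sD),\qquad t=O(s^2D),$$

and so

$$n=O\big(2^{(1/m+7/d)v}s^{d+9}\big).\tag{8}$$

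The transformation takes $n\,s^{O(1)}$ time. An $O(n^\alpha)$ algorithm therefore decides satisfiability in $2^{(\alpha/m+\epsilon)v}s^{O(1)}$ time.

In both parts $N\le n$ and $W\le n$, which gives the bound on the data. Q.E.D.

## 3. Pure Set-up Costs

Now suppose that $\pi_i=0$ in every period, so that only the set of production periods matters. The dynamic programs of Hermelin, Karhi, Pinedo and Shabtay [13], stated for the equivalent scheduling problem, need about $n^{m+1}$ steps when either the capacities or the set-up costs take $m$ values.

Call a feasible plan *exact* if $I_n=0$ and $x_i\in\{0,c_i\}$ for all $i$.

**PROPOSITION 4.** *The production planning problem with equal demands, zero storage costs and pure set-up costs is W[SAT]-hard with parameter $m$, and $n^{m-1}$-hard for every fixed $m\ge3$, in each of the following cases:*

(a) *at most $m$ distinct capacities, arbitrary set-up costs;*

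(b) *at most $m$ distinct set-up costs, arbitrary capacities.*

**PROOF.** (a) Use Proposition 1 with $Q=1$, and replace the linear cost of period 2 by the set-up cost $\pi_2c_2$. A plan of cost at most $Z$ can now be raised to a full plan with $x_2\in\{0,c_2\}$. The old and new costs agree on such a plan, so it yields a solution of WALK.

Conversely, a solution of WALK has $q=0$. The plan constructed from it has $x_2=c_2$ and ends with zero inventory. The modified instance is thus equivalent to the instance of WALK, and it has the following further property:

$$\text{if some feasible plan costs at most }Z,\text{ then some exact plan does.}\tag{9}$$

The proof of Proposition 3(a) already has $Q=1$. In the proof of Proposition 3(b), take $v_0=0$. Then $N=O(2^{v/(m-1)}s^d)$, and (8) holds with $m-1$ in place of $m$.

(b) Start from an instance constructed in (a), and put $\Theta=Z+1+\max_ib_i$. Define a new instance on the same periods by

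$$r'=\Theta r,\qquad b_i'=c_i,\qquad c_1'=\Theta c_1-b_1+Z,\qquad c_i'=\Theta c_i-b_i\quad(i\ge2).$$

Its cost threshold is $R_n=nr$. It has at most $m$ distinct set-up costs, and $c_i'>r'$ for all $i$.

Every feasible plan produces in period 1. A set $S$ of periods containing period 1 can meet the new demands if and only if

$$\Theta\Big(\sum_{k\in S,\,k\le i}c_k-R_i\Big)+Z-\sum_{k\in S,\,k\le i}b_k\ge0\qquad(i=1,\dots,n).\tag{10}$$

The production periods of an exact plan of old cost at most $Z$ satisfy (10), and their new cost is $\sum_{k\in S}c_k=R_n$.

Conversely, suppose that $S$ satisfies (10) and has new cost at most $R_n$. Since $\Theta>Z$, the integer in parentheses is nonnegative for every $i$, so $S$ can meet the old demands. For $i=n$ that integer is zero, by the bound on the new cost. Then (10) gives $\sum_{k\in S}b_k\le Z$. By (9), the two instances are equivalent. Q.E.D.

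In the scheduling problem $1\|\sum w_jU_j$, each of $n$ jobs has a processing time, a nonnegative weight and a due date. The jobs are to be sequenced on one machine so that the total weight of the tardy jobs is least. The next result strengthens both W[1]-hardness theorems of [12].

**PROPOSITION 5.** *Let $m$ bound either the number of distinct processing times or the number of distinct weights. In both cases $1\|\sum w_jU_j$ is W[SAT]-hard with parameter $m$, and $n^{m-1}$-hard for every fixed $m\ge3$.*

**PROOF.** Take an instance constructed in Proposition 4. Turn period $i$ into a job with processing time $c_i$, weight $b_i$ and due date $C_i-R_i$. The due dates are positive and increasing, because every capacity exceeds the demand.

By the earliest due date rule, all jobs of a set $J$ can be on time if and only if

$$\sum_{k\in J,\,k\le i}c_k\le C_i-R_i\qquad(i=1,\dots,n).$$

This says that the periods outside $J$ can meet the demands. The two problems therefore have the same optimal value. Q.E.D.

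## 4. Unit and Zero Set-up Costs

The NP-hardness proof in [11] uses unit set-up costs, together with linear costs that penalize production below capacity. The same device applies here.

**PROPOSITION 6.** *The production planning problem with equal demands, zero storage costs, unit set-up costs, rational unit production costs and at most $m$ distinct capacities is W[SAT]-hard with parameter $m$, and $n^{m-1}$-hard for every fixed $m\ge3$.*

**PROOF.** Take an instance constructed in Proposition 4(a), and put $B=(Z+1)\max_ic_i$. Keep the demands and capacities, and replace the costs by

$$p_i(x)=1+\Big(1-\frac1{c_i}+\frac{b_i}{Bc_i}\Big)x\qquad(0<x\le c_i).$$

The difference $p_i(x)-x$ equals 0 for $x=0$ and $b_i/B$ for $x=c_i$. For any integer in between it is at least $1/c_i$, which exceeds $Z/B$.

Every feasible plan has $\sum_ix_i=R_n$. Hence an integral plan has new cost at most $R_n+Z/B$ if and only if it is exact and has old cost at most $Z$. The result follows from (9). Q.E.D.

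We can now sharpen each of the three cases of [11, Proposition 2]. Where capacity limits are absent, breakpoints of the cost functions take their place.

**PROPOSITION 7.** *With equal demands and zero storage costs, the production planning problem is W[SAT]-hard with parameter $m$ in each of the following cases:*

(a) *no set-up costs, no capacity limits, and piecewise linear costs with one breakpoint at 1 and one at a value from a common set of $m$ numbers;*

(b) *no set-up costs, concave costs, and at most $m$ distinct capacities;*

(c) *unit set-up costs, no capacity limits, and convex piecewise linear costs with one breakpoint, at a value from a common set of $m$ numbers.*

*For every fixed $m\ge3$, cases* (a) *and* (b) *are $n^m$-hard and case* (c) *is $n^{m-1}$-hard.*

**PROOF.** We use the two modifications indicated in [11].

First, a set-up cost can be removed by interpolating $p_i$ linearly between 0 and 1. This gives a concave function with the same values at the integers. Applied to the instances of Proposition 3, it proves (b).

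Second, a capacity limit can be removed by continuing $p_i$ beyond $c_i$ with a slope that exceeds both the previous slope and the cost threshold. No integral plan within the threshold then produces more than $c_i$. Applied to the instances just obtained for (b), this proves (a). Applied to those of Proposition 6, it proves (c). Q.E.D.

## 5. Summary

Production planning with equal demands and zero storage costs is W[SAT]-hard in the number $m$ of distinct capacities. Under the formula hypothesis, for every $m\ge3$, the best exponent of $n$ lies between $m$ and $m+2$ for set-up plus linear costs. For pure set-up costs it lies between $m-1$ and $m+1$. Under that hypothesis, the known dynamic programs are therefore optimal up to a factor $n^{2+\epsilon}$ in both cases, however large the fixed number of capacities is.

We have not closed these additive gaps. The construction also says nothing about $m=2$, because it needs the three weights $P$, $P+1$ and $P(P+1)$.

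## Appendix. The Complexity Assumptions

A problem with parameter $k$ is *fixed-parameter tractable* if it can be solved in time $f(k)$ times a polynomial in the input length, where $f$ is computable and the polynomial does not depend on $k$. A *parameterized reduction* runs within such a time bound and produces an equivalent instance whose parameter is bounded by a computable function of $k$.

The class W[SAT] consists of the problems that reduce in this way to the following one: given a Boolean formula and $k$, is there a satisfying assignment with exactly $k$ true variables? Restricting the formulas gives the classes

$$\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\dots\subseteq\mathrm{W[SAT]};$$

see [9]. A fixed-parameter algorithm for a W[SAT]-hard problem would give one for every problem in all these classes. No such conclusion is known to follow from W[1]-hardness. For an optimization problem, hardness refers to deciding whether a given cost threshold can be met.

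Exhaustive search decides the satisfiability of a formula over AND, OR and NOT in $2^vs^{O(1)}$ time. The formula hypothesis asserts that the base 2 cannot be lowered. Assumptions of this kind were used for lower bounds in [1], [3]. The hypothesis is unproved. It restricts neither the depth of the formula nor the length of its clauses, whereas the Exponential Time Hypothesis and its strong form concern clauses of bounded length. Neither of those two is used in this paper.

The reductions remain informative if the formula hypothesis fails. Let $\gamma$ be the infimum of the numbers $\gamma'\ge0$ for which formula satisfiability can be decided in $2^{\gamma'v}s^{O(1)}$ time. Proposition 3 shows unconditionally that any $O(n^\alpha)$ algorithm for $m\ge3$ capacities, with $\alpha\ge1$, has $\alpha\ge\gamma m$. The formula hypothesis is the statement $\gamma=1$.

For fixed $m$, all numbers in our instances have $O(\log n)$ bits. The exponents are therefore the same whether a random access machine is charged for bit operations or for operations on words of that length.
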